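\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amssymb,amsmath}
\renewcommand{\phi}{\varphi}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\par\medskip}
\newcommand{\N}{{\sf N}}
\newcommand{\cN}{\overline{\sf N}}
\newcommand{\B}{{\sf B}}
\newcommand{\R}{{\sf R}}
\newcommand{\V}{{\sf V}}
\newcommand{\E}{{\sf E}}
\newcommand{\Pay}{{\sf Pay}}
\newcommand{\All}{{\sf All}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}

\title{Blameworthiness with Relative Sacrifice:\\ Completeness and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao and Naumov axiomatized blameworthiness in strategic games when the degree of blame is the full cost of preventing an outcome. We extend their completeness theorem to relative sacrifice, the cost of prevention in excess of what was actually spent. Our system covers both kinds of sacrifice for finitely many agents, using cost variables and one infinitary rule. It is strongly complete for countable sets of assumptions that leave infinitely many cost variables unused. If relative sacrifice is applied only to individuals, then valid formulae are provable without the infinitary rule. If it is also applied to one pair of agents, then validity of formulae with rational constants is $\Pi^1_1$-complete, so no effective axiomatization exists.
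\end{abstract}

\section{Introduction}

On June 14, 2017, a fire at Grenfell Tower in London killed 72 people. A public inquiry attributed the rapid spread of the flames mainly to cladding fitted during a recent refurbishment~\cite{grenfell}. According to press reports, the refurbishment cost roughly \pounds 9 million, and the choice of cheaper panels saved roughly \pounds 300,000. When blame is discussed, it is the second figure that matters. Someone who is already paying for building works cannot plead that a safer building would have cost millions. The question is how much would have had to be added to the bill.

The view that sacrifice bears on what morality can demand is examined by Kagan~\cite{kagan}. Halpern and Kleiman-Weiner~\cite{hk} made it part of a formal definition of the degree of blameworthiness. As in our example, they compare the cost of an alternative action with the cost of the action taken. Cao and Naumov~\cite{cn19} call this difference the {\em relative} sacrifice. Their own logic is about the {\em absolute} sacrifice: formula $\B^s_C\phi$ says that $\phi$ holds although coalition $C$ could have prevented it for a total of at most $s$. Their main theorem is the strong completeness of a system for $\B$ and the universal modality $\N$; see also the conference version~\cite{cn22}. The system descends from coalition logic~\cite{pauly}, its resource-bounded version~\cite{alnr}, and Naumov and Tao's logic of blameworthiness~\cite{nt}. Complete logics with costs were later given for ethical dilemmas~\cite{ny} and for discounted budgets~\cite{bn}. There, too, the budget is fixed by the formula. We know of no earlier axiomatization of relative sacrifice.

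We add a modality $\R^s_C\phi$, which says that $\phi$ holds although $C$ could have prevented it by spending at most $s$ {\em more than it did}. We also add cost variables and statements about what an agent has spent. For any finite nonempty set of agents, we prove the following.
\begin{enumerate}
\item The whole language has a sound system with one infinitary rule. It is strongly complete for countable sets of assumptions that leave infinitely many cost variables unused (Theorem~\ref{complete}). Two more axioms give the same result for deterministic games (Corollary~\ref{det}).
\item If $\R$ is applied only to single agents, while $\B$ is unrestricted, then every valid formula has a finitary proof. For a fixed set of agents, such formulae have countermodels with polynomially many actions and plays whenever they are invalid. With rational constants, their validity is coNP-complete (Theorem~\ref{finite}). For single formulae, this also strengthens the theorem of~\cite{cn19} in its original language (Corollary~\ref{original}).
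\item If $\R$ is also applied to one pair of agents, then validity of formulae with rational constants is $\Pi^1_1$-complete (Theorem~\ref{hard}). The lower bound uses only propositional variables, Boolean connectives, $\N$, and $\R$. Hence the infinitary rule cannot be replaced by any effective set of axioms and finitary rules.
\end{enumerate}

Several of our tools are borrowed. The canonical game refines the voting construction of~\cite{nt,cn19}. Rules that introduce fresh names are familiar from hybrid logic~\cite{brv}, Archimedean rules from probability logic~\cite{or}, and Henkin constructions for infinitary rules from~\cite{goldblatt}. Our use of linear inequalities follows~\cite{fhm}. Undecidability is known for unary predicates over Presburger arithmetic~\cite{halpern} and over real difference logic~\cite{bfv}, and for temporal logics with incommensurable distances~\cite{rabinovich}. Our lower bound also exploits incommensurable distances, but it must first define exact distances in a language that has only one-sided budgets.

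Section~\ref{syntax} introduces the language and the games, and Section~\ref{axioms} the logical system. Soundness and completeness occupy Sections~\ref{soundness} and~\ref{completeness}. Section~\ref{small} treats individual relative sacrifice, and Section~\ref{undecidability} proves the lower bound.

\section{Syntax and Semantics}\label{syntax}

Fix a finite nonempty set $\A$ of agents, whose subsets are called coalitions. Fix also countably infinite sets of propositional variables and of {\em cost variables}. A {\em term} is a linear expression $r+q_1u_1+\dots+q_ku_k$ with a real constant $r$, rational coefficients $q_i$, and cost variables $u_i$.

\begin{definition}
Formulae are generated by the grammar
$$
\phi:=p\mid t\le t\mid \|a\|=t\mid\neg\phi\mid\phi\to\phi\mid\N\phi\mid\B^t_C\phi\mid\R^s_C\phi,
$$
where $p$ is a propositional variable, $t$ ranges over terms, $a\in\A$, $C\subseteq\A$, and $s\ge0$ is a real constant.
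\end{definition}

We read $\|a\|=t$ as ``the action taken by $a$ costs $t$''. The other Boolean connectives and comparisons are the usual abbreviations, and $\cN\phi$ is $\neg\N\neg\phi$. We omit braces in subscripts. A formula is {\em individual} if $|C|\le1$ in each of its subformulae $\R^s_C\psi$. In particular, all formulae of~\cite{cn19} are individual.

The games are those of~\cite{cn19}, with values for the cost variables added.

\begin{definition}\label{game}
A game $(\Delta,\|\cdot\|,d_0,\Omega,P,\pi)$ consists of
\begin{enumerate}
\item a set $\Delta$ of actions, each with a real cost $\|d\|\ge0$,
\item an action $d_0$ of cost zero,
\item a set $\Omega$ of outcomes and a set $P\subseteq\Delta^\A\times\Omega$ of plays,
\item a valuation $\pi$ that assigns a set of plays to each propositional variable and a real number to each cost variable.
\end{enumerate}
The game is deterministic if each $\delta\in\Delta^\A$ occurs in exactly one play.
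\end{definition}

Valuation $\pi$ extends to terms in the obvious way. A {\em profile} of $C$ is a function $\gamma\in\Delta^C$, and its cost is $\|\gamma\|=\sum_{a\in C}\|\gamma(a)\|$. A profile of $\A$ is {\em complete}. A play $(\delta,\omega)$ {\em extends} $\gamma$ if the restriction $\delta|_C$ equals $\gamma$.

\begin{definition}\label{sat}
Satisfaction at a play is defined recursively, with the usual Boolean clauses. A profile prevents $\phi$ if no play extending it satisfies $\phi$. Coalition $C$ can prevent $\phi$ at cost $c$ if some profile $\gamma$ of $C$ with $\|\gamma\|\le c$ prevents $\phi$.
\begin{enumerate}
\item $(\delta,\omega)\Vdash p$ if $(\delta,\omega)\in\pi(p)$,
\item $(\delta,\omega)\Vdash t\le t'$ if $\pi(t)\le\pi(t')$,
\item $(\delta,\omega)\Vdash\|a\|=t$ if $\|\delta(a)\|=\pi(t)$,
\item $(\delta,\omega)\Vdash\N\phi$ if all plays satisfy $\phi$,
\item $(\delta,\omega)\Vdash\B^t_C\phi$ if $(\delta,\omega)\Vdash\phi$ and $C$ can prevent $\phi$ at cost $\pi(t)$,
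\item $(\delta,\omega)\Vdash\R^s_C\phi$ if $(\delta,\omega)\Vdash\phi$ and $C$ can prevent $\phi$ at cost $s+\|\delta|_C\|$.
\end{enumerate}
A formula is valid if it holds at all plays of all games.
\end{definition}

For example, let contractors $a$ and $b$ each be in charge of one wall of a building. Each can do nothing at cost 0, fit cheap panels at cost 90, or fit safe panels at cost 93. Figure~\ref{example} shows the outcomes. Let $p$ say that the building is unfit to live in. When both fit cheap panels, $\R^6_{a,b}\,p$ holds, whereas $\B^s_{a,b}\,p$ holds only for $s\ge186$. When both do nothing, $p$ is true and $\R^6_{a,b}\,p$ is false. Thus relative blame for a statement can differ between two plays at which the statement is true. Absolute blame cannot.

\begin{figure}[ht]
\centering
\begin{tabular}{l|ccc}
$a\ \backslash\ b$ & nothing & cheap & safe\\\hline
nothing & unfit & unfit & unfit\\
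cheap & unfit & unfit & unfit\\
safe & unfit & unfit & fit
\end{tabular}
\caption{A game between two contractors.}\label{example}
\end{figure}

\section{Axioms}\label{axioms}

For a family of terms $\bar t=(t_a)_{a\in C}$, let $\Sigma\bar t$ be its sum. We use three abbreviations:
$$
\V^t_C\phi:=0\le t\wedge\N(\phi\to\B^t_C\phi),\qquad
\E(t):=\bigwedge_{a\in\A}\V^t_a(\|a\|\ne t),\qquad
\Pay_C(\bar t):=\bigwedge_{a\in C}\|a\|=t_a.
$$
The first says that $C$ can prevent, or ``veto'', $\phi$ at cost $t$. The second holds whenever $t$ is the cost of an action. The third lists the expenses of the members of $C$.

The axioms are the propositional tautologies and the following formulae.
\begin{enumerate}
\item Truth: $\N\phi\to\phi$ and $\B^t_C\phi\to(\phi\wedge0\le t)$,
\item Distributivity: $\N(\phi\to\psi)\to(\N\phi\to\N\psi)$,
\item Negative Introspection: $\neg\N\phi\to\N\neg\N\phi$,
\item None to Blame: $\neg\B^t_\varnothing\phi$,
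\item Monotonicity: $t\le t'\to(\B^t_C\phi\to\B^{t'}_D\phi)$, for $C\subseteq D$,
\item Joint Responsibility: $\cN\B^t_C\phi\wedge\cN\B^{t'}_D\psi\to(\phi\vee\psi\to\B^{t+t'}_{C\cup D}(\phi\vee\psi))$, for disjoint $C,D$,
\item Blame for Cause: $\N(\phi\to\psi)\to(\B^t_C\psi\to(\phi\to\B^t_C\phi))$,
\item Fairness: $\B^t_C\phi\to\N(\phi\to\B^t_C\phi)$,
\item Arithmetic: each Boolean combination of inequalities $t\le t'$ that is true for all real values of the cost variables,
\item Rigidity: $t\le t'\to\N(t\le t')$,
\item Unique Cost: $\|a\|=t\to(\|a\|=t'\leftrightarrow t=t')$,
\item Availability: $\E(0)$ and $\|a\|=t\to\E(t)$,
\item Relative Sacrifice: $\Pay_C(\bar t)\to(\R^s_C\phi\leftrightarrow\B^{s+\Sigma\bar t}_C\phi)$.
\end{enumerate}

Axioms 1--8 are those of~\cite{cn19}, adapted to terms. Availability reflects the fact that an action taken by one agent is open to every agent. Relative Sacrifice reduces $\R$ to $\B$ once the actual expenses have been named.

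Names are supplied by an inference rule. We distinguish three kinds of {\em demands} $\eta$. Each has {\em witnesses} $\eta^*(\bar u)$, where $\bar u$ is a family of cost variables.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
demand $\eta$ & witness $\eta^*(\bar u)$\\\hline
$\top$ & $\Pay_\A(\bar u)$\\
$\cN\psi$ & $\cN(\psi\wedge\Pay_\A(\bar u))$\\
$\V^t_C\psi$ & $\Sigma\bar u\le t\wedge\bigwedge_{a\in C}\E(u_a)\wedge\V^{\Sigma\bar u}_C(\psi\vee\neg\Pay_C(\bar u))$
\end{tabular}
\end{center}
The witnesses name the expenses in the current play, in some play satisfying $\psi$, and in some profile preventing $\psi$. The rules are Modus Ponens, Necessitation, the Witness rule, and the Archimedean rule:
$$
\frac{\phi,\quad\phi\to\psi}{\psi},\qquad
\frac{\phi}{\N\phi},\qquad
\frac{\eta^*(\bar u)\to\phi}{\eta\to\phi},\qquad
\frac{\{\phi\to nt\le t'\mid n=1,2,\dots\}}{\phi\to t\le0}.
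$$
In the Witness rule, the variables $\bar u$ must be distinct and must not occur in $\eta$ or $\phi$.

Notation $\vdash\phi$ means that $\phi$ is a theorem, that is, derivable from the axioms by these rules. Notation $\vdash_{\rm fin}\phi$ means that it is derivable without the Archimedean rule. We write $X\vdash\phi$ if $\phi$ belongs to the least set that contains $X$ and all theorems and is closed under Modus Ponens, the Archimedean rule, and the Witness rule for variables not occurring in $X$.

The completeness proof uses the axioms for $\B$ through the next lemma.

\begin{lemma}\label{veto}
The following are derivable without the Archimedean rule:
\begin{enumerate}
\item $\B^t_C\phi\leftrightarrow(\phi\wedge\V^t_C\phi)$,
\item $\V^0_\varnothing\bot$ and $\V^t_\varnothing\phi\to\N\neg\phi$,
\item $t\le t'\wedge\N(\phi\to\psi)\wedge\V^t_C\psi\to\V^{t'}_D\phi$, for $C\subseteq D$,
\item $\V^t_C\phi\wedge\V^{t'}_D\psi\to\V^{t+t'}_{C\cup D}(\phi\vee\psi)$, for disjoint $C,D$.
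\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 follows from Truth and Fairness. Item 2 follows from Necessitation, Distributivity, and None to Blame.

Call a formula {\em rigid} if it is a Boolean combination of inequalities $t\le t'$ and formulae $\N\chi$. By Rigidity and Truth, an inequality is equivalent to its own necessitation. Since $\N$ is an S5 modality, a rigid formula that provably implies $\chi$ also provably implies $\N\chi$.

The hypothesis of item 3 is rigid. Together with $\phi$, it yields $\psi$ and so $\B^t_C\psi$. Blame for Cause gives $\B^t_C\phi$, and Monotonicity gives $\B^{t'}_D\phi$. Hence the hypothesis implies $\N(\phi\to\B^{t'}_D\phi)$. It also implies $0\le t'$.

The hypothesis of item 4 implies $0\le t$ and $0\le t'$. If $\N\neg\psi$, then $\N(\phi\vee\psi\to\phi)$, and the conclusion follows from $\V^t_C\phi$ by item 3. The case $\N\neg\phi$ is symmetric. In the remaining case we have $\cN\phi$ and $\cN\psi$, and therefore the rigid formula $\cN\B^t_C\phi\wedge\cN\B^{t'}_D\psi$. By Joint Responsibility, it implies $\N(\phi\vee\psi\to\B^{t+t'}_{C\cup D}(\phi\vee\psi))$.
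\end{proof}

\section{Soundness}\label{soundness}

\begin{lemma}\label{meaning}
Formula $\V^t_C\phi$ holds at a play iff $C$ can prevent $\phi$ at cost $\pi(t)$. If $\pi(t)$ is the cost of an action, then $\E(t)$ holds at every play.
\end{lemma}
\begin{proof}
Suppose that $C$ can prevent $\phi$ at cost $\pi(t)$. Then $\pi(t)\ge0$, and every play satisfying $\phi$ satisfies $\B^t_C\phi$. Conversely, let $\V^t_C\phi$ hold. If some play satisfies $\phi$, then it satisfies $\B^t_C\phi$, which provides the required profile. Otherwise, the profile with constant value $d_0$ prevents $\phi$, and its cost is $0\le\pi(t)$.

Finally, an agent $a$ prevents $\|a\|\ne t$ by taking any action of cost $\pi(t)$.
\end{proof}

\begin{lemma}\label{valid}
All axioms are valid.
\end{lemma}
\begin{proof}
Axioms 1--3, 8--11, and 13 are immediate from Definition~\ref{sat}, since neither the value of a term nor the ability to prevent a formula at a given cost depends on the play. None to Blame holds because the current play extends the empty profile. For Monotonicity, assign $d_0$ to the members of $D\setminus C$. For Joint Responsibility, take the union of the two preventing profiles. For Blame for Cause, the profile that prevents $\psi$ also prevents $\phi$. Availability follows from Lemma~\ref{meaning}.
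\end{proof}

\begin{lemma}\label{witness}
Suppose that a demand $\eta$ holds at a play, and that $\bar u$ are distinct variables not occurring in $\eta$. Then the values of $\bar u$ can be changed so that $\eta^*(\bar u)$ holds at this play.
\end{lemma}
\begin{proof}
For $\top$, use the costs of the actions in the given play. For $\cN\psi$, use those in a play satisfying $\psi$. For $\V^t_C\psi$, Lemma~\ref{meaning} gives a profile $\gamma$ of cost at most $\pi(t)$ that prevents $\psi$. Put $\pi(u_a)=\|\gamma(a)\|$. Then $\gamma$ prevents $\psi\vee\neg\Pay_C(\bar u)$, so the witness holds by the same lemma.
\end{proof}

\begin{theorem}\label{sound}
If $X\vdash\phi$, then every play that satisfies all formulae in $X$ satisfies $\phi$.
\end{theorem}
\begin{proof}
Consider the formulae that hold at all plays satisfying $X$, in all games. They are closed under Modus Ponens and, as the reals are Archimedean, under the Archimedean rule. They are closed under the Witness rule by Lemma~\ref{witness}, because the variables $\bar u$ occur neither in $X$ nor in the conclusion. For $X=\varnothing$ they are also closed under Necessitation. So all theorems are valid by Lemma~\ref{valid}, and the statement follows.
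\end{proof}

\section{Completeness}\label{completeness}

Call a set of formulae {\em admissible} if it is countable and infinitely many cost variables do not occur in it. Any countable set becomes admissible after renaming its variables. We build a canonical game in two cases at once.
\begin{description}
\item[Case I:] $X$ is admissible and $X\nvdash\phi_0$.
\item[Case II:] $X=\varnothing$ and $\nvdash_{\rm fin}\phi_0$.
\end{description}
Let $\K\subseteq\mathbb R$ be the rational vector space spanned by 1 and the constants in $X\cup\{\phi_0\}$. In the construction, all formulae have constants in $\K$, including those inside derivations. This makes the language countable, and we only use that $\phi_0$ is underivable in it.

A set is {\em consistent} if it has no finite subset $Y$ with $\vdash_{\rm fin}\neg\bigwedge Y$.

\begin{lemma}\label{henkin}
There is a maximal consistent set $\omega_0\supseteq X\cup\{\neg\phi_0\}$ such that
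\begin{enumerate}
\item every demand in $\omega_0$ has a witness in $\omega_0$,
\item in Case I, if $(0<t)\in\omega_0$, then for each term $t'$ there is $n\ge1$ with $(t'<nt)\in\omega_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Theta=\{\psi\mid X\vdash\psi\}$ in Case I and $\Theta=\{\psi\mid\ \vdash_{\rm fin}\psi\}$ in Case II. Call $\chi$ {\em possible} if $\neg\chi\notin\Theta$. List in one sequence all formulae, all demands, and, in Case I, all pairs of terms. Starting from $\chi_0=\neg\phi_0$, we obtain a possible formula $\chi_{k+1}$ from $\chi=\chi_k$ according to the next entry of the list.

For a formula $\psi$, take a possible one of $\chi\wedge\psi$ and $\chi\wedge\neg\psi$.

For a demand $\eta$, choose distinct variables $\bar u$ that do not occur in $X$, $\chi$, or $\eta$. Take a possible one of $\chi\wedge\neg\eta$ and $\chi\wedge\eta^*(\bar u)$. If neither were possible, then $\Theta$ would contain $\chi\to\eta$ and $\eta^*(\bar u)\to\neg\chi$. The Witness rule would give $\eta\to\neg\chi$, and hence $\neg\chi\in\Theta$.

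For a pair $t,t'$, take a possible formula among $\chi\wedge t\le0$ and $\chi\wedge t'<nt$, where $n\ge1$. If none of the latter is possible, then $(\chi\to t\le0)\in\Theta$ by the Archimedean rule, so the former is possible.

The set $\omega_0=\{\psi\mid(\chi_k\to\psi)\in\Theta\text{ for some }k\}$ is as required.
\end{proof}

\begin{definition}
Set $\Omega$ consists of the maximal consistent sets that include $\{\psi\mid\N\psi\in\omega_0\}$.
\end{definition}

We use three standard facts about S5. First, $\omega_0\in\Omega$. Second, if $\cN\psi\in\omega_0$, then $\psi$ belongs to some outcome. Third, all outcomes contain the same formulae $\N\psi$. By Rigidity and Truth, they therefore contain the same rigid formulae, which include all $\V^t_C\psi$ and $\E(t)$.

Identify terms $t$ and $t'$ if $(t=t')\in\omega_0$, and put $[t]\le[t']$ if $(t\le t')\in\omega_0$. By Arithmetic, the classes form a linearly ordered rational vector space $\F$, in which $r\mapsto[r]$ embeds $\K$. For any linearly ordered rational vector space $\F$ extending $\K$, an {\em $\F$-game} is given by Definitions~\ref{game} and~\ref{sat} with costs and values of cost variables in $\F$. The canonical game is initially an $\F$-game.

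\begin{definition}
A plan is a triple $(C,\psi,\bar t)$ with $C\ne\varnothing$ and $\V^{\Sigma\bar t}_C(\psi\vee\neg\Pay_C(\bar t))\in\omega_0$. An action is a pair $(t,v)$ such that $\E(t)\in\omega_0$ and $v$ is a plan or the symbol $\circ$. Its cost is $[t]$. Action $d_0$ is $(0,\circ)$.
\end{definition}

Costs are non-negative because $\E(t)$ implies $0\le t$, and $d_0$ is an action by Availability. An agent taking $(t,v)$ pays $t$ and votes for $v$, where $\circ$ is an abstention. In~\cite{cn19}, the members of a coalition pay equal shares. Here the language can observe the shares, so a plan must specify them. A profile {\em carries out} the plan $v=(C,\psi,\bar t)$ if it assigns $(t_a,v)$ to every $a\in C$.

\begin{definition}\label{plays}
A pair $(\delta,\omega)\in\Delta^\A\times\Omega$ is a play if
\begin{enumerate}
\item $(\|a\|=t)\in\omega$ whenever $\delta(a)=(t,v)$, and
\item $\psi\notin\omega$ for each plan $(C,\psi,\bar t)$ that $\delta$ carries out.
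\end{enumerate}
Let $\pi(p)=\{(\delta,\omega)\in P\mid p\in\omega\}$ and $\pi(u)=[u]$.
\end{definition}

\begin{lemma}\label{exists}
There is a play with outcome $\omega_0$. If $\cN\psi\in\omega_0$, then there is a play $(\delta,\omega)$ with $\psi\in\omega$ in which all agents abstain.
\end{lemma}
\begin{proof}
Suppose that $\Pay_\A(\bar u)\in\omega\in\Omega$. By Availability, each $\E(u_a)$ belongs to $\omega$ and hence to $\omega_0$. So $\delta(a)=(u_a,\circ)$ defines a profile. It carries out no plan, and thus $(\delta,\omega)$ is a play. Now apply Lemma~\ref{henkin} to the demands $\top$ and $\cN\psi$.
\end{proof}

\begin{lemma}\label{key}
$\V^t_C\psi\in\omega_0$ iff there is a profile $\gamma$ of $C$ such that $\|\gamma\|\le[t]$ and $\psi\notin\omega$ for all plays $(\delta,\omega)$ extending $\gamma$.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ If $C=\varnothing$, then $0\le[t]$ and, by Lemma~\ref{veto}(2), $\N\neg\psi\in\omega_0$. So the empty profile works. Otherwise, take a witness in $\omega_0$ for $\V^t_C\psi$, with variables $\bar u$. Its conjuncts show that $v=(C,\psi,\bar u)$ is a plan and that $\gamma(a)=(u_a,v)$ defines a profile of cost at most $[t]$. Every extension of $\gamma$ carries out $v$, so Definition~\ref{plays} applies.

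$(\Leftarrow)$ Assume $\V^t_C\psi\notin\omega_0$. Consider any profile $\gamma$ of $C$, with $\gamma(a)=(t_a,v_a)$ and $[\Sigma\bar t\,]\le[t]$. Let the distinct plans that $\gamma$ carries out have coalitions $D_1,\dots,D_k\subseteq C$ and formulae $\psi_1,\dots,\psi_k$. These coalitions are pairwise disjoint, since each agent casts one vote. The terms of the $i$th plan form the restriction $\bar t_i$ of $\bar t$ to $D_i$. Hence
$$
\V^{\Sigma\bar t_i}_{D_i}(\psi_i\vee\neg\Pay_{D_i}(\bar t_i))\in\omega_0\qquad(i\le k).
$$
For each remaining agent $a\in C$ we have $\V^{t_a}_a(\|a\|\ne t_a)\in\omega_0$, because $\E(t_a)\in\omega_0$. Combining all these formulae by Lemma~\ref{veto}(2--4), we get
$$
\V^{\Sigma\bar t}_C\chi\in\omega_0,\qquad\text{where }\chi=\psi_1\vee\dots\vee\psi_k\vee\neg\Pay_C(\bar t).
$$
If $\N(\psi\to\chi)\in\omega_0$, then Lemma~\ref{veto}(3) contradicts our assumption. Thus $\cN(\psi\wedge\neg\chi)\in\omega_0$. By Lemma~\ref{exists}, there is a play $(\delta',\omega)$ in which all agents abstain and $\psi\wedge\neg\chi\in\omega$.

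Let $\delta$ agree with $\gamma$ on $C$ and with $\delta'$ elsewhere. The pair $(\delta,\omega)$ satisfies condition 1 of Definition~\ref{plays}, because $\Pay_C(\bar t)\in\omega$ and $(\delta',\omega)$ is a play. Profile $\delta$ carries out only the $k$ plans above, and no $\psi_i$ is in $\omega$, so condition 2 holds too. Therefore $(\delta,\omega)$ is a play extending $\gamma$ with $\psi\in\omega$.
\end{proof}

\begin{lemma}\label{truth}
At every play of the canonical game, $(\delta,\omega)\Vdash\phi$ iff $\phi\in\omega$.
\end{lemma}
\begin{proof}
Write $\delta(a)=(t_a,v_a)$ and argue by induction on $\phi$. Propositional variables and Boolean connectives are routine. Inequalities are rigid, so their case is the definition of the order on $\F$. Since $(\|a\|=t_a)\in\omega$, Unique Cost shows that $(\|a\|=t)\in\omega$ iff $[t_a]=[t]$.

If $\N\psi\in\omega$, then $\N\psi\in\omega_0$, and $\psi$ belongs to all outcomes. Otherwise $\cN\neg\psi\in\omega_0$, and by Lemma~\ref{exists} the outcome of some play omits $\psi$. In both cases the induction hypothesis applies.

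By the induction hypothesis and Lemma~\ref{key}, coalition $C$ can prevent $\psi$ at cost $[t]$ iff $\V^t_C\psi\in\omega_0$, that is, iff $\V^t_C\psi\in\omega$. By Lemma~\ref{veto}(1), this settles the case $\B^t_C\psi$ for all terms $t$ at once.

For $\R^s_C\psi$, let $t=s+\sum_{a\in C}t_a$. By Definition~\ref{sat}, the play satisfies $\R^s_C\psi$ iff it satisfies $\B^t_C\psi$. As just shown, this is equivalent to $\B^t_C\psi\in\omega$. Since $\Pay_C((t_a)_{a\in C})\in\omega$, it is equivalent to $\R^s_C\psi\in\omega$ by Relative Sacrifice.
\end{proof}

\begin{theorem}\label{complete}
If $X$ is admissible and $X\nvdash\phi_0$, then some play of some game satisfies all formulae in $X$ and does not satisfy $\phi_0$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{exists} and~\ref{truth}, the canonical $\F$-game of Case I has such a play. By Lemma~\ref{henkin}(2), the ordered group $\F$ is Archimedean. H\"older's theorem states that every Archimedean linearly ordered group embeds in $(\mathbb R,+,\le)$. Scale the embedding so that $[1]\mapsto1$. It is then $\mathbb Q$-linear and preserves comparisons with all rationals, so $[r]\mapsto r$ for each $r\in\K$. Applying it to the costs and to the values of the cost variables gives a real-valued game with the same satisfaction relation.
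\end{proof}

Countability is needed here. The set $\{\|a\|\ne r\mid r\ge0\}$ is unsatisfiable, although each of its countable subsets is satisfiable, and a derivation uses only countably many assumptions.

The canonical game can be made deterministic by letting the agents jointly select an outcome, a device that goes back to~\cite{pauly}.

\begin{corollary}\label{det}
With the additional axioms $\neg\B^t_\A\top$ and $\Pay_\A(\bar t)\wedge\neg\phi\to\V^{\Sigma\bar t}_\A\phi$, Theorems~\ref{sound} and~\ref{complete} hold for deterministic games.
\end{corollary}
\begin{proof}
In a deterministic game no complete profile prevents $\top$, and the actual complete profile prevents each formula that is false. This gives soundness.

Let $G$ be the real-valued canonical game of the extended system. By the first axiom and Lemma~\ref{truth}, each complete profile $\delta$ has some outcome $\omega_\delta$. Let $H$ be the free abelian group on $\Omega$. Define a deterministic game with actions $\Delta\times H$, whose costs are given by the first component. The outcome of a complete profile $(\delta,h)$ is $\sum_a h(a)$ if this sum is an outcome forming a play of $G$ with $\delta$. Otherwise it is $\omega_\delta$. Forgetting $h$ maps the new plays onto the plays of $G$, and we pull the valuation back along this map.

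By induction on formulae, the map preserves satisfaction. It suffices to check that $C$ can prevent $\psi$ at the same costs in both games. If $\gamma$ prevents $\psi$ in $G$, then $(\gamma,0)$ does so in the new game. Conversely, let $(\gamma,h)$ prevent $\psi$. If $C\ne\A$, then an agent outside $C$ can give the sum any value, so $\gamma$ prevents $\psi$ in $G$. If $C=\A$, then $\psi$ is false at some play $(\gamma,\omega)$ of $G$. By the second axiom and Lemmas~\ref{truth} and~\ref{meaning}, coalition $\A$ can prevent $\psi$ in $G$ at cost $\|\gamma\|$.
\end{proof}

\section{Finite Games}\label{small}

We now remove the Archimedean rule for individual formulae by shrinking the game of Case II. Each action that we keep may need another action as evidence for its relative blame, and that action may need a third. We stop this regress by allowing agents to overpay.

\begin{lemma}\label{shrink}
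Let $\phi$ be an individual formula with $m$ subformulae and constants in $\K$. If $\phi$ is false at a play of an $\F$-game $G$, then it is false at a play of a real-valued game with $O(m^2+m|\A|)$ actions and at most $2m$ plays for each complete profile.
\end{lemma}
\begin{proof}
{\em Levels.} We consider the following tests on a value $c\in\F$. A subformula $\|a\|=t$ contributes the tests $c\ge\pi(t)$ and $c>\pi(t)$. A subformula $\R^s_a\psi$ contributes the test ``$a$ can prevent $\psi$ in $G$ at cost $s+c$''. The {\em level} of $c$ is the number of tests it passes, which is at most $2m$. Each test defines an upward closed subset of a linear order. Hence values of equal level pass the same tests, and a value of lower level is smaller. The level of an action is that of its cost. A level is {\em occupied} if some action has it.

{\em Offers.} An {\em offer} is a pair $(d,c)$ of an action $d$ and a price $c\ge\|d\|$ of the same level as $d$. We build a finite set $O$ of offers. Initially it contains $(d,\|d\|)$ for the following actions $d$:
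\begin{itemize}
\item action $d_0$ and one action of each occupied level;
\item for each subformula $\B^t_C\psi$ such that $C$ can prevent $\psi$ at cost $\pi(t)$, the actions of one profile that shows this.
\end{itemize}
Let $c_\ell$ denote the least price of level $\ell$ currently in $O$. Process the occupied levels $\ell$ in increasing order. For each subformula $\R^s_a\psi$ whose test $c_\ell$ passes, choose an action $e$ by which $a$ prevents $\psi$ and such that $\|e\|\le s+c_\ell$. Let $k$ be the level of $e$. Add to $O$ the offer $(e,\|e\|)$ if $k>\ell$, and the offer $(e,\max\{\|e\|,c_k\})$ if $k\le\ell$.

The new price is at most $s+c_\ell$, because $k\le\ell$ implies $c_k\le c_\ell\le s+c_\ell$. Moreover, no $c_k$ with $k\le\ell$ changes at this stage. Thus $c_\ell$ has its final value when level $\ell$ is processed. In the end, $|O|=O(m^2+m|\A|)$.

{\em A game with few actions.} The actions of $G'$ are the offers in $O$, each costing its price, and one {\em blank} of cost $c_\ell$ for each occupied level $\ell$. The zero-cost action is $(d_0,0)$. An offer $(d,c)$ {\em covers} only $d$, and the blank of level $\ell$ covers all actions of $G$ of that level. Note that
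\begin{enumerate}
\item[(i)] an action of $G'$ has the same level as each action it covers,
\item[(ii)] each action of $G'$ covers an action of no greater cost,
\item[(iii)] each action of $G$ is covered.
\end{enumerate}
For a blank, (ii) is shown by the action in the offer of price $c_\ell$. The outcomes of $G'$ are the plays of $G$. A pair $(\delta',(\delta,\omega))$ is a play of $G'$ if $\delta'(a)$ covers $\delta(a)$ for all $a$. It inherits the propositional variables of $(\delta,\omega)$. Cost variables keep their values.

We show by induction that $(\delta',(\delta,\omega))$ and $(\delta,\omega)$ satisfy the same subformulae of $\phi$. The case $\|a\|=t$ follows from (i), and the case $\N\psi$ from (iii). Other atoms and Boolean connectives are immediate, and $\R^s_\varnothing\psi$ is always false. For the remaining cases, the induction hypothesis for $\psi$ gives two facts.
\begin{enumerate}
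\item[(a)] If $C$ can prevent $\psi$ in $G'$ at cost $c$, then it can do so in $G$. Indeed, turn the preventing profile $\gamma'$ into a profile $\gamma$ of $G$ by (ii). By (iii), each play of $G$ extending $\gamma$ is the outcome of a play of $G'$ extending $\gamma'$.
\item[(b)] A profile of offers prevents $\psi$ in $G'$ if its underlying actions prevent $\psi$ in $G$.
\end{enumerate}
The case $\B^t_C\psi$ follows from (a), (b), and the initial choice of $O$. For $\R^s_a\psi$, let $\ell$ be the common level of $\delta'(a)$ and $\delta(a)$. If the formula holds in $G'$, then $\|\delta'(a)\|$ passes its test by (a). So does $\|\delta(a)\|$, and the formula holds in $G$. Conversely, if it holds in $G$, then $c_\ell$ passes the test. By (b), an offer added at stage $\ell$ lets $a$ prevent $\psi$ in $G'$. Its price is at most $s+c_\ell\le s+\|\delta'(a)\|$, as required.

{\em Few plays.} For each complete profile of $G'$ and each subformula $\psi$, keep one play with this profile at which $\psi$ is true and one at which it is false, whenever they exist. Discard the other plays and the unused outcomes. By induction, the same profiles prevent each subformula, and truth values at the retained plays are unchanged. In particular, $\phi$ is still false at some play.

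{\em Real costs.} Treat the finitely many costs of actions and the cost variables of $\phi$ as unknowns. Truth values of subformulae depend on them only through finitely many comparisons of the forms
$$
t\le t',\qquad\|d\|=t,\qquad\|\gamma\|\le t,\qquad\|e\|\le s+\|d\|.
$$
For each, record which of $<$, $=$, $>$ holds between its sides. Add that costs are non-negative and that the designated action costs zero. This linear system has rational coefficients and constants in $\K$, and it is solvable in $\F$. Fourier--Motzkin elimination is correct in every nonzero linearly ordered rational vector space, and it reduces solvability to comparisons between elements of $\K$. So the system is solvable in $\mathbb R$. Any real solution gives the required game.
\end{proof}

\begin{theorem}\label{finite}
If $\phi$ is an individual formula with $m$ subformulae and $\nvdash_{\rm fin}\phi$, then $\phi$ is false at a play of a game with $O(m^2+m|\A|)$ actions and at most $2m$ plays for each complete profile. For fixed $\A$, validity of individual formulae with rational constants is coNP-complete.
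\end{theorem}
\begin{proof}
By Lemmas~\ref{exists} and~\ref{truth}, $\phi$ is false at a play of the canonical $\F$-game of Case II. Apply Lemma~\ref{shrink}.

For fixed $\A$ and rational constants, the linear system in that lemma has polynomial size. A solvable rational linear system has a rational solution of polynomial bit length~\cite{schrijver}. Hence an invalid formula has a countermodel of polynomial size, which can be checked in polynomial time by going through all profiles. Hardness is inherited from propositional logic.
\end{proof}

\begin{corollary}\label{original}
Each formula in the language of~\cite{cn19} that is unprovable in the system of that paper has a countermodel within the bounds of Theorem~\ref{finite}.
\end{corollary}
\begin{proof}
By~\cite[Theorem 1]{cn19}, such a formula is false at a play of some game. Apply Lemma~\ref{shrink} with $\F=\mathbb R$.
\end{proof}

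Finitary completeness does not extend to infinite sets of individual formulae. The set $\{\R^0_ap\}\cup\{\neg\B^k_ap\mid k\in\mathbb N\}$ is unsatisfiable. Yet each finite subset holds when $a$ takes one of two equally and sufficiently expensive actions, and $p$ is false exactly when $a$ takes the other.

\section{Undecidability}\label{undecidability}

Let $a$ and $b$ be distinct agents. We first show that relative blame can express certain statements about sets of real numbers. We then use these statements to say that a tree has an infinite branch.

\begin{definition}\label{spec}
Let $I,J$ be disjoint finite nonempty sets of positive integers and let $\Lambda$ be a finite set. A specification is a finite list of conditions on sets of reals $X_i$, $Y_j$, $U_\lambda$, where $i\in I$, $j\in J$, $\lambda\in\Lambda$. Each condition has one of the forms
\begin{align*}
&(1)\ \ \exists x\in X_i\ \exists y\in Y_j\ \Psi, &&(2)\ \ \forall x\in X_i\ \forall y\in Y_j\ \Psi,\\
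&(3)\ \ \forall x\in X_i\ \exists y\in\textstyle\bigcup_{j\in J'}Y_j\ \Psi, &&(4)\ \ \forall y\in Y_j\ \exists x\in X_i\ \Psi.
\end{align*}
Here $J'\subseteq J$, and $\Psi$ is a Boolean combination of statements $x-y+k\in U_\lambda$ with $k\in\{-1,0,1\}$. A solution consists of bounded sets $X_i,Y_j$ and upward closed sets $U_\lambda$ that meet all the conditions. It is small if all $X_i,Y_j\subseteq[0,2]$ and all $U_\lambda\subseteq[-2,\infty)$.
\end{definition}

Call a formula {\em basic} if it is built from propositional variables using Boolean connectives, $\N$, and the modalities $\R^s_a$, $\R^s_b$, $\R^s_{a,b}$ with $s\in\mathbb N$.

\begin{lemma}\label{translate}
From a specification one can compute a basic formula $\phi$ with the following properties. If there is a small solution, then $\phi$ is satisfiable in a deterministic game. If $\phi$ is satisfiable in any game, then there is a solution.
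\end{lemma}
\begin{proof}
Let $L=3\max(I\cup J)+3$. We use propositional variables $o$ and $r_\lambda$. For $g\in\{a,b\}$, integers $0\le k\le L$, indices $i\in I\cup J$, and nonempty $C\subseteq\{a,b\}$, put
\begin{align*}
\langle g\ge k\rangle&:=\R^{4L-k}_g\,o,\\
S^i_g&:=\langle g\ge3i\rangle\wedge\neg\langle g\ge3i+3\rangle,\\
\All_C\psi&:=\cN\big(o\wedge\psi\wedge\neg\R^{2L}_C(o\wedge\psi)\big).
\end{align*}
Obtain $\Psi_{ij}$ from $\Psi$ by replacing each statement $x-y+k\in U_\lambda$ with $\R^{4L-3i-3j+k}_{a,b}\,r_\lambda$. All these superscripts are positive. Translate the four forms of conditions as
\begin{align*}
&(1)\ \ \cN(o\wedge S^i_a\wedge S^j_b\wedge\Psi_{ij}), &&(2)\ \ \All_{a,b}(S^i_a\wedge S^j_b\to\Psi_{ij}),\\
&(3)\ \ \All_a\big(S^i_a\to\textstyle\bigvee_{j\in J'}(S^j_b\wedge\Psi_{ij})\big), &&(4)\ \ \All_b(S^j_b\to S^i_a\wedge\Psi_{ij}).
\end{align*}
Formula $\phi$ is the conjunction of these translations and
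\begin{equation}
\N\Big(o\to\bigwedge_{\lambda\in\Lambda}r_\lambda\wedge\bigwedge_{g\in\{a,b\}}\big(\langle g\ge0\rangle\wedge\neg\langle g\ge L\rangle\big)\Big).\tag{$*$}
\end{equation}
Below, an {\em $o$-play} is a play satisfying $o$, and $z_g$ is the cost of the action of $g$ in it.

{\em From a small solution to a game.} The {\em ordinary} actions are the numbers $0$, $3i+x$ for $x\in X_i$, and $3j+2-y$ for $y\in Y_j$. Each is its own cost and lies in $[0,L)$. The {\em special} actions are one action of cost $4L$ and, for each $\lambda$ and $t\in U_\lambda$, an action $(\lambda,t)$ of cost $4L+2+t\ge4L$. There is a single outcome, which forms a play with every complete profile. Variable $o$ is true iff both $a$ and $b$ take ordinary actions. Variable $r_\lambda$ is false iff $a$ takes an action $(\lambda,t)$.

The least cost at which $g$ can prevent $o$ is $4L$. So at an $o$-play $\langle g\ge k\rangle$ means $z_g\ge k$, which gives $(*)$. Also, $S^i_a$ means that $z_a=3i+x$ for some $x\in X_i$, and $S^j_b$ means that $z_b=3j+2-y$ for some $y\in Y_j$. If both hold, then
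\begin{equation}
(4L-3i-3j+k)+z_a+z_b=4L+2+(x-y+k).\tag{$**$}
\end{equation}
The pair can prevent $r_\lambda$ at cost $4L+2+t$ iff $t\in U_\lambda$. Hence $\Psi_{ij}$ holds at this play iff $\Psi$ holds of $x,y$. This proves the translations of form (1).

Each other translation is a formula $\All_C\psi$. The corresponding condition guarantees that every profile of $C$ made of ordinary actions extends to a play satisfying $o\wedge\psi$. Take any such play. In it $C$ spends less than $2L$. Thus a profile that costs at most $2L$ more consists of ordinary actions, and it does not prevent $o\wedge\psi$. Therefore $\All_C\psi$ holds.

{\em From a game to a solution.} Let $\phi$ hold at a play of any game. Among $o$-plays, the truth of $\langle g\ge k\rangle$, and so of $S^i_g$, depends only on $z_g$. Consider two $o$-plays, with costs $z_g$ and $z'_g$. By $(*)$, agent $g$ can prevent $o$ at cost $4L+z_g$ but not at cost $3L+z'_g$. Hence $z'_g<z_g+L$. Define
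\begin{align*}
X_i&=\{z_a-3i\mid\text{$z_a$ comes from an $o$-play satisfying }S^i_a\},\\
Y_j&=\{3j+2-z_b\mid\text{$z_b$ comes from an $o$-play satisfying }S^j_b\},\\
U_\lambda&=\{t\mid\text{$\{a,b\}$ can prevent $r_\lambda$ at cost }4L+2+t\}.
\end{align*}
The sets $X_i,Y_j$ are bounded, and the sets $U_\lambda$ are upward closed. At an $o$-play satisfying $S^i_a\wedge S^j_b$, put $x=z_a-3i$ and $y=3j+2-z_b$. All $r_\lambda$ are true there by $(*)$, and identity $(**)$ holds. So again $\Psi_{ij}$ is true iff $\Psi$ holds of $x,y$. This gives the conditions of form (1).

Suppose that $\All_C\psi$ holds, and fix an $o$-play satisfying $\psi\wedge\neg\R^{2L}_C(o\wedge\psi)$. Let $\gamma$ assign to each member of $C$ an action that this member takes in some $o$-play. By the inequality $z'_g<z_g+L$, the cost of $\gamma$ exceeds the expenses of $C$ in the fixed play by less than $2L$. So $\gamma$ extends to an $o$-play satisfying $\psi$. For a condition of form (2), (3), or (4), apply this to the actions that give rise to the universally quantified numbers. The antecedent of $\psi$ holds at the resulting play, because it depends only on the costs of those actions. The consequent then yields the condition.
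\end{proof}

A specification seems to offer only one-sided comparisons. The next lemma produces exact ones.

\begin{lemma}\label{exact}
Let $X,Y\subseteq\mathbb R$ be bounded and $U,U'\subseteq\mathbb R$ be upward closed. Suppose that
\begin{enumerate}
\item $\exists x\in X\ \exists y\in Y\ (x-y\in U\setminus U')$,
\item $\forall y\in Y\ \exists x\in X\ (x-y\in U')$,
\item $\forall x\in X\ \exists y\in Y\ (x-y\notin U)$.
\end{enumerate}
Then $U=[\theta,\infty)$ and $U'=(\theta,\infty)$ for some real $\theta$. Conversely, these two sets satisfy the conditions together with $Y=(1,2)$ and $X=(1+\theta,2+\theta)$.
\end{lemma}
\begin{proof}
By item 1, the sets $X$, $Y$, and $U\setminus U'$ are nonempty. Take any $\theta\in U\setminus U'$. All members of $U'$ exceed $\theta$, so item 2 gives $\sup X\ge\sup Y+\theta$. All non-members of $U$ are less than $\theta$, so item 3 gives $\sup X\le\sup Y+\theta$. Thus $\theta=\sup X-\sup Y$, and it is the only element of $U\setminus U'$. As both sets are upward closed, they have the stated form. The converse holds because the intervals are open.
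\end{proof}

A {\em tree} is a set of finite sequences of positive integers that is closed under prefixes. Continued fractions $\alpha=[0;k_1,k_2,\dots]$ give a bijection between the irrationals in $(0,1)$ and the infinite sequences of positive integers. Such an $\alpha$ {\em is a branch} of a tree $T$ if all finite prefixes of $k_1,k_2,\dots$ are in $T$. An infinite binary word $w_1w_2\dots$ {\em tracks} $\alpha$ if
$$
|n\alpha-(w_1+\dots+w_n)|<1\qquad\text{for all }n\ge1.
$$
A {\em tile} is a quadruple of colors (left, bottom, top, right). A tiling places a tile at each point of $\mathbb N^2$ so that adjacent sides have equal colors. The next lemma is the usual simulation of a machine by tiles; see, for example,~\cite{boas}.

\begin{lemma}\label{tiles}
From a decision procedure for a tree $T$ one can compute a finite set of tiles, including distinct tiles $\tau_0,\iota_0,\iota_1$, such that
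\begin{enumerate}
\item only $\iota_0$ and $\iota_1$ fit to the right of $\tau_0$, $\iota_0$, or $\iota_1$,
\item if $w$ tracks an irrational $\alpha\in(0,1)$, then $\tau_0\iota_{w_1}\iota_{w_2}\dots$ is the bottom row of a tiling iff $\alpha$ is a branch of $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first $n$ letters of $w$ determine $\alpha$ to within $1/n$. Each partial quotient is constant in a neighborhood of an irrational number, so $k_1,k_2,\dots$ can be computed successively from $w$. Take a deterministic Turing machine that does this on the one-way infinite tape $\triangleright w_1w_2\dots$ and halts when it finds a prefix outside $T$. We may assume that it starts at the marker $\triangleright$ in state $q_0$ and moves at each step. We may also assume that it never erases the marker, writes it elsewhere, or moves left from it.

With new colors $\#$, $*$, and $\cdot$, let $\tau_0=(\#,\#,(q_0,\triangleright),*)$ and $\iota_k=(*,\#,k,*)$. For all states $q$ and tape symbols $z$, add the tiles $(\cdot,z,z,\cdot)$ and $(\cdot,z,(q,z),q^{\leftarrow})$, and also $(q^{\rightarrow},z,(q,z),\cdot)$ if $z\ne\triangleright$. For an instruction that reads $z$ in state $q$, writes $z'$, and enters state $p$, add $(\cdot,(q,z),z',p^{\rightarrow})$ if it moves right and $(p^{\leftarrow},(q,z),z',\cdot)$ if it moves left.

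Item 1 is clear. Suppose that the top colors of a row spell a configuration. In the next row, the tile above the head must be the tile of the applicable instruction. Its arrow forces the neighboring tile to receive the head. No other tile can carry an arrow, as it would need an adjacent instruction tile. So a next row exists iff the machine does not halt in this configuration, and that row spells the next configuration. Item 2 follows.
\end{proof}

\begin{lemma}\label{tree}
From a decision procedure for a tree $T$ one can compute a specification that has a small solution if $T$ has an infinite branch, and no solution otherwise.
\end{lemma}
\begin{proof}
For each $l\in\{0,1,2\}$, take unknown sets $X^l,Y^l,U_l,U'_l$ subject to the conditions of Lemma~\ref{exact}. They determine reals $\theta_0,\theta_1,\theta_2$. Further conditions can then compare $x-y+k$ with any $\theta_l$ by $<$, $=$, or $>$.

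Take also unknown sets $X_\tau,Y_\tau$ for each tile $\tau$ of Lemma~\ref{tiles}. Let $K(\iota_0)=\{0\}$, $K(\iota_1)=\{1\}$, and $K(\tau)=\{0,1\}$ for all other tiles. Impose the following conditions for all tiles $\tau,\sigma$:
\begin{enumerate}
\item[(a)] there exist $x\in X_{\tau_0}$ and $y\in Y_{\tau_0}$;
\item[(b)] for each $y\in Y_\tau$ there is $x\in X_\tau$ with $x-y=\theta_0$;
\item[(c)] for all $x\in X_\tau$ and $y\in Y_\sigma$, we have $x-y-1<\theta_0<x-y+1$, and also $x-y\ne\theta_0$ if $\tau\ne\sigma$;
\item[(d)] for each $x\in X_\tau$ there are a tile $\tau'$ that fits to the right of $\tau$, a number $y\in Y_{\tau'}$, and $k\in K(\tau)$ with $x-y-k=\theta_1$;
\item[(e)] for each $x\in X_\tau$ there are a tile $\tau'$ that fits above $\tau$, a number $y\in Y_{\tau'}$, and $k\in\{0,1\}$ with $x-y-k=\theta_2$.
\end{enumerate}
After the unknown sets are numbered, all conditions have the forms in Definition~\ref{spec}.

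Suppose that an irrational $\alpha\in(0,1)$ is a branch of $T$. Choose $\beta\in(0,1)$ such that $1,\alpha,\beta$ are linearly independent over $\mathbb Q$. The word $w_i=\lfloor(i+1)\alpha\rfloor-\lfloor i\alpha\rfloor$ tracks $\alpha$, since $n\alpha-(w_1+\dots+w_n)$ is the difference of the fractional parts of $(n+1)\alpha$ and $\alpha$. Take the tiling given by Lemma~\ref{tiles}. Let $y_{i,j}$ be the fractional part of $i\alpha+j\beta$. These numbers are pairwise distinct. Put
$$
X_\tau=Y_\tau=\{y_{i,j}\mid\text{the tile at $(i,j)$ is }\tau\},\qquad
\theta_0=0,\quad\theta_1=-\alpha,\quad\theta_2=-\beta,
$$
and choose the remaining sets as in Lemma~\ref{exact}. Conditions (a)--(c) are immediate. For $x=y_{i,j}$, condition (d) is witnessed by $y_{i+1,j}$ and condition (e) by $y_{i,j+1}$. The restriction $k\in K(\tau)$ is met because $\iota_0$ and $\iota_1$ occur only in the bottom row, where $k=w_i$. This solution is small.

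Conversely, take any solution, and let $Y=\bigcup_\tau Y_\tau$. By (b) and (c), the sets $Y_\tau$ are pairwise disjoint, and any two elements of $Y$ differ by less than 1. In particular, elements of $Y$ that are congruent modulo 1 are equal. Put $\alpha=\theta_0-\theta_1$ and $\beta=\theta_0-\theta_2$. Let $y\in Y_\tau$. By (b) and (d), we have $y+\alpha-k\in Y_{\tau'}$ for some $k\in K(\tau)$ and some $\tau'$ that fits to the right of $\tau$. By (b) and (e), we have $y+\beta-k\in Y_{\tau'}$ for some $k\in\{0,1\}$ and some $\tau'$ that fits above $\tau$.

Choose $y_{0,0}\in Y_{\tau_0}$ by (a). By induction, for all $i,j\in\mathbb N$ there is a unique $y_{i,j}\in Y$ congruent to $y_{0,0}+i\alpha+j\beta$ modulo 1. Place at $(i,j)$ the tile $\tau$ with $y_{i,j}\in Y_\tau$. By uniqueness, adjacent tiles fit. By Lemma~\ref{tiles}(1), the bottom row is $\tau_0\iota_{w_1}\iota_{w_2}\dots$ for some word $w$. The definition of $K$ gives $y_{i+1,0}=y_{i,0}+\alpha-w_i$ for $i\ge1$. Hence
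$$
|n\alpha-(w_1+\dots+w_n)|=|y_{n+1,0}-y_{1,0}|<1.
$$
So $w$ tracks $\alpha$, and consequently $0\le\alpha\le1$. If $n\alpha$ were an integer for some $n\ge1$, then $y_{n,0}=y_{0,0}$, and thus $\iota_{w_n}=\tau_0$, which is false. Therefore $\alpha$ is an irrational in $(0,1)$. By Lemma~\ref{tiles}(2), it is a branch of $T$.
\end{proof}

\begin{theorem}\label{hard}
If $|\A|\ge2$, then the set of valid formulae with rational constants is $\Pi^1_1$-complete. Validity of basic formulae is already $\Pi^1_1$-hard, both over all games and over deterministic games. Hence no sound system with a recursively enumerable set of theorems proves all valid basic formulae.
\end{theorem}
\begin{proof}
By Kleene's normal form theorem~\cite[Chapter 16]{rogers}, for every $\Pi^1_1$ set $Z\subseteq\mathbb N$ there is a uniformly decidable family of trees $T_e$ such that $e\in Z$ iff $T_e$ has no infinite branch. By Lemmas~\ref{tree} and~\ref{translate}, we can compute a basic formula $\phi_e$ that is unsatisfiable if $e\in Z$, and is satisfiable in a deterministic game otherwise. The map $e\mapsto\neg\phi_e$ is the required reduction.

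For the upper bound, apply Section~\ref{completeness} with $X=\varnothing$ and $\K=\mathbb Q$, together with Theorem~\ref{sound}. A formula with rational constants is valid iff it belongs to every set of such formulae that contains the axioms and is closed under the four rules. These closure conditions are arithmetical, so the definition is $\Pi^1_1$.
\end{proof}

\section{Conclusion}

The completeness theorem of Cao and Naumov~\cite{cn19} extends to relative sacrifice, for admissible sets of assumptions, once the language can name costs. When relative blame is assigned only to individuals, finitary proofs and small games suffice for single formulae. When it is also assigned to a pair of agents, our infinitary system remains complete, and no effective system can be. We leave open whether the individual fragment has a natural axiomatization without cost variables.

\end{document}
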